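\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[authoryear]{natbib}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\operatorname{Var}}
\newcommand{\C}{\operatorname{Cov}}
\newcommand{\bias}{\operatorname{bias}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\rate}{\mathfrak{r}_n}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}

\title{Efficient and minimax estimation of the maximal correlation for nonlinear dimension reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $(X,Y)$ have an $s$-H\"older density, bounded away from zero, on $[0,1]^p\times[0,1]^q$, and put $d=\max(p,q)$. We estimate the maximal correlation of $X$ and $Y$, or any other fixed singular value of the conditional expectation operator. If a small fixed gap separates it from its neighbors, the minimax rate is $n^{-1/2}+n^{-4s/(4s+d)}$, and we give an efficient estimator when $s>d/4$. For $p=q$ we find the minimax rate when the gap is at least $n^{-\gamma}$, for every $\gamma>0$ except $\gamma_*=s/(2s+d)$. Below $\gamma_*$ there are infinitely many regimes, each governed by a different order of a Taylor expansion. At $\gamma_*$ the exponent of the rate jumps from $2s(s+d)/(2s+d)^2$ to $s/(2s+d)$.
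\end{abstract}

\section{Introduction}

Suppose that we observe $n$ independent copies of a predictor $X\in\mathbb{R}^p$ and a response $Y\in\mathbb{R}^q$. Sliced inverse regression \citep{li} reduces the dimension of $X$ by looking for linear functions $u$ that make
\begin{equation}\label{eq:ratio}
\frac{\V(\E[u(X)\mid Y])}{\V(u(X))}
\end{equation}
large. The numerator is the quadratic form of the matrix $\C(\E[X\mid Y])$. \citet{dls} estimated this matrix efficiently through a second order Taylor expansion around a preliminary density estimator, in the manner of \citet{laurent}.

Nonlinear dimension reduction \citep{llc} and the ACE method \citep{bf} allow every square integrable $u$. The matrix then becomes an operator, with eigenvalues $\rho_1^2\ge\rho_2^2\ge\cdots$. These numbers measure how much dependence each reduced variable carries. The largest, $\rho_1$, is the maximal correlation \citep{renyi}. We ask how accurately they can be estimated.

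Consistency results go back to \citet{bf}, and to \citet{fbg} for kernel methods. \citet{dfg} obtained asymptotic normality of kernel estimators, and \citet{chr} studied efficient sieve estimation of a principal eigenvalue. More recently, \citet{ctl} gave convergence rates for generalized sliced inverse regression, and \citet{dh} studied efficiency for measures of functional dependence. To our knowledge, neither the minimax rate for $\rho_1$ nor the smoothness needed for the rate $n^{-1/2}$ has been determined.

We work with $s$-H\"older densities bounded away from zero on a cube. The answer depends on the gap $\Delta$ between the target and its neighbors. Let $p=q=d$. If $\Delta$ is below a small constant and exceeds $n^{-s/(2s+d)}$ by a power of $n$, we prove that the minimax risk is of exact order
\begin{equation}\label{eq:rate}
\rate(\Delta)=\sup_{\ell\ge1}\frac{n^{-a_\ell}}{\Delta^{\ell-1}},\qquad
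a_\ell=\frac{\ell^2s}{2\ell s+(\ell-1)d}.
\end{equation}
The $\ell$-th term is the cost of estimating the $\ell$-th Taylor coefficient. The exponents $a_1=1/2$ and $a_2=4s/(4s+d)$ are the two familiar ones for smooth integral functionals \citep{br,bm}. Here every order $\ell\ge3$ also takes its turn as the dominant one when the gap shrinks. Once the gap is a small multiple of $n^{-s/(2s+d)}$, the risk is of order $n^{-s/(2s+d)}$, which exceeds \eqref{eq:rate} by a power of $n$ throughout the preceding range.

For arbitrary $p$ and $q$ we establish the first two regimes, with $d=\max(p,q)$. In particular, for a fixed gap the rate $n^{-1/2}$ is attainable exactly when $s\ge\max(p,q)/4$, although the density has $p+q$ variables. Our estimator is efficient when the inequality is strict.

The proofs borrow several tools. The expansion is the Rayleigh--Schr\"odinger series \citep{kato}. Truncating multilinear terms jointly in their resolution levels is an idea of \citet{kp} and \citet{robins}, and Taylor estimators built on independent subsamples are studied by \citet{kl}. The lower bound for the smallest gaps is the classical one for testing independence \citep{ingster}. For the other lower bounds we hide a cycle of weak dependences in the density, and show that the sign of the cycle cannot be found. This last step uses the information percolation inequality of \citet{ab} and \citet{pw}.

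Section \ref{sec:method} describes the expansion and the estimator. Section \ref{sec:main} contains the assumptions and the main theorems, and Section \ref{sec:multi} treats the higher order terms. Proofs and technical lemmas are in Sections \ref{sec:proofs} and \ref{sec:tech}.

\section{Methodology}\label{sec:method}

Let $(X,Y)$ have density $f$ on $[0,1]^p\times[0,1]^q$, in the H\"older class $\F$ of Assumption \ref{ass:class} below, and let $d=\max(p,q)$. The singular values of $u\mapsto\E[u(X)\mid Y]$ are denoted by $1=\rho_0(f)\ge\rho_1(f)\ge\cdots$. Fix $r\ge1$. The target and its gap are
\[
\rho(f)=\rho_r(f),\qquad
\Delta(f)=\min\{\rho_{r-1}(f)-\rho_r(f),\ \rho_r(f)-\rho_{r+1}(f)\}.
\]

Let $H=L^2([0,1]^p)\oplus L^2([0,1]^q)$, with norm $\|\cdot\|$. We regard $w=(u,v)\in H$ as a function $w(z)$ on the disjoint union of the two cubes. A bounded function $g(x,y)$ with marginals $g_X,g_Y$ defines self-adjoint operators
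\[
A_g(u,v)=\Bigl(\int g(\cdot,y)v(y)\,dy,\ \int g(x,\cdot)u(x)\,dx\Bigr),\qquad
D_g(u,v)=(g_Xu,\ g_Yv).
\]
Both are linear in $g$. Put $\|g\|_*=\|A_g\|+\|D_g\|$, so that $\|g\|_*\le2\|g\|_\infty$.

The nonzero eigenvalues of the problem $A_fw=\rho D_fw$ are the nonzero numbers $\pm\rho_i(f)$. If $\Delta(f)>0$, the eigenvector $(u,v)$ of $\rho(f)$ with $\E u(X)^2=\E v(Y)^2=1$ is unique up to sign. We set
\[
\psi_f(x,y)=u(x)v(y)-\tfrac12\rho(f)\bigl(u(x)^2+v(y)^2\bigr).
\]
This function satisfies $\int\psi_ff=0$.

Take a preliminary density $\hat f\in\F$ with positive gap and eigenvector $(\hat u,\hat v)$. Write
\[
\lambda=\rho(\hat f),\qquad\delta=\Delta(\hat f),\qquad w_0=(\hat u,\hat v)/\sqrt2,\qquad e=f-\hat f,
\]
and note that $\delta\le\lambda\le1$. With $S=D_{\hat f}^{-1/2}A_{\hat f}D_{\hat f}^{-1/2}$, define
\[
R=\delta\,D_{\hat f}^{-1/2}(\lambda-S)^{-1}D_{\hat f}^{-1/2},\qquad
G_g=(A_g-\lambda D_g)/\delta,
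\]
where $(\lambda-S)^{-1}$ is taken to be zero on the kernel of $\lambda-S$. We look for an eigenvalue $\lambda+\delta\nu$ and an eigenvector $w$ of $\hat f+te$ by solving
\begin{equation}\label{eq:fixed}
\nu=t\langle w_0,(G_e-\nu D_e)w\rangle,\qquad
w=w_0+R\,(tG_e-\nu D_{\hat f}-t\nu D_e)\,w.
\end{equation}
These equations determine power series $\nu=\sum_{\ell\ge1}\nu_\ell t^\ell$ and $w=\sum_{\ell\ge0}w_\ell t^\ell$ recursively. By induction, $\nu_\ell$ is a signed sum of products of \emph{chains}
\begin{equation}\label{eq:chain}
\langle w_0,M_1RM_2R\cdots RM_mw_0\rangle,\qquad M_i\in\{D_{\hat f},G_e,D_e\}.
\end{equation}
The form of this finite expression depends only on $\ell$, and $e$ occurs exactly $\ell$ times in each product. Number these occurrences in any fixed way, replace the $i$-th by $g_i$, and multiply the result by $\delta$. This defines an $\ell$-linear form $\Lambda_\ell(g_1,\dots,g_\ell)$ that is known once $\hat f$ is known.

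\begin{prop}[Expansion of $\rho$]\label{prop:exp}
Let $f,\hat f\in\F$ and $\delta>0$. Then $\Lambda_1(e)=\int\psi_{\hat f}f$ and
\begin{equation}\label{eq:det}
|\Lambda_\ell(g_1,\dots,g_\ell)|\le C_\ell\,\delta\prod_{i=1}^\ell\frac{\|g_i\|_*}{\delta}.
\end{equation}
There is $c>0$, depending only on $\F$, such that $\|e\|_*\le c\delta$ implies
\[
\Bigl|\rho(f)-\lambda-\sum_{\ell=1}^L\Lambda_\ell(e,\dots,e)\Bigr|\le C_L\Bigl(\frac{\|e\|_*}{\delta}\Bigr)^{L+1}
\]
for every $L$. It also implies $\|(u,v)-(\hat u,\hat v)\|\le C\|e\|_*/\delta$ for a suitable choice of sign.
\end{prop}

Let $\Pi_j$ be the orthogonal projection onto the functions that are polynomials of degree at most $\lceil s\rceil$ in each variable on every dyadic cube of side $2^{-j}$. Its kernel is a product $K_j(x,x')K_j(y,y')$, and through this kernel it also acts on measures. Given $m$ observations with empirical measure $P_m$, let $j$ be the largest integer with $2^{j(2s+d)}\le m$, and put $\tilde f=\Pi_jP_m$. Let $\hat f_m$ be a measurable minimizer, over the compact set $\F$, of
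\[
g\longmapsto\|A_{g-\tilde f}\|+\|D_{g-\tilde f}\|/\log m.
\]

We compute $\hat f=\hat f_{n_1}$ from the first $n_1=\lceil n/\log n\rceil$ observations. Let $\bar\gamma$ and $L$ be the tuning constants of Assumption \ref{ass:tuning}. If $\delta<n^{-\bar\gamma}/2$, our estimator is the plug-in value $\hat\rho=\rho(\hat f_n)$. Otherwise $\hat\rho$ is the point of $[0,1]$ nearest to
\begin{equation}\label{eq:est}
\lambda+\frac1{n-n_1}\sum_{k>n_1}\psi_{\hat f}(X_k,Y_k)+\sum_{\ell=2}^L\hat\Lambda_\ell,
\end{equation}
where $\hat\Lambda_\ell$ is the estimator of $\Lambda_\ell(e,\dots,e)$ constructed in Section \ref{sec:multi}.

\section{Main Results}\label{sec:main}

\subsection{Notations and Assumptions}

For $s>0$, let $\|g\|_{C^s}$ be the largest of the sup norms of the derivatives of $g$ of order at most $\lceil s\rceil-1$ and of the H\"older constants, with exponent $s-\lceil s\rceil+1$, of those of top order.

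\begin{assumption}\label{ass:class}
For given $s>0$ and $B>1$, the density $f$ belongs to the class $\F$ of probability densities on $[0,1]^{p+q}$ with $f\ge1/B$ and $\|f\|_{C^s}\le B$.
\end{assumption}

The marginal densities are unknown. Write $\gamma_*=s/(2s+d)$.

\begin{assumption}\label{ass:tuning}
The tuning constants satisfy
\[
0<\bar\gamma<\gamma_*,\qquad0<\kappa<\min\Bigl\{\gamma_*-\bar\gamma,\ \frac{s\gamma_*}{s+d}\Bigr\},\qquad L=\lceil1/\kappa\rceil.
\]
\end{assumption}

Put $\eta=n^{-\kappa}$. The positive constants $c,C$, and those implicit in $\asymp$, may depend on $p,q,r,s,B,\bar\gamma,\kappa$. All bounds are asserted for $n$ larger than such a constant. The minimax risk is
\[
\mathcal R_n(\Delta)=\inf_T\ \sup_{f\in\F,\ \Delta(f)\ge\Delta}\bigl(\E_f(T-\rho(f))^2\bigr)^{1/2},
\]
where $T$ ranges over all estimators. With $d_\ell=2\ell s+(\ell-1)d$, the increments of the exponents in \eqref{eq:rate} are
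\[
\gamma_\ell=a_{\ell+1}-a_\ell=\gamma_*\Bigl(1-\frac{d^2}{d_\ell d_{\ell+1}}\Bigr).
\]
They increase strictly to $\gamma_*$. We have $\gamma_1=(4s-d)/(8s+2d)$ and $\gamma_2>0$, and we set $\gamma_0=-\infty$.

\subsection{Minimax rates and asymptotic behavior of the estimator}

\begin{thm}[Minimax rates]\label{thm:rate}
Let Assumptions \ref{ass:class} and \ref{ass:tuning} hold. There are $\Delta_0,c_*>0$, depending only on $p,q,r,s,B$, with the following properties.
\begin{enumerate}
\item[(i)] For all $p,q$ and $f\in\F$, the root mean squared error of $\hat\rho$ is at most $Cn^{-\gamma_*}$. If $\Delta(f)\ge n^{-\bar\gamma}$, it is at most $C\rate(\Delta(f))$.
\item[(ii)] If $p=q$, then
\[
\mathcal R_n(\Delta)\asymp
\begin{cases}
\rate(\Delta)&\text{for }n^{-\bar\gamma}\le\Delta\le\Delta_0,\\
n^{-\gamma_*}&\text{for }0\le\Delta\le c_*n^{-\gamma_*}.
\end{cases}
\]
\item[(iii)] For all $p,q$ and $n^{-\gamma_2}\le\Delta\le\Delta_0$,
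\[
\mathcal R_n(\Delta)\asymp n^{-1/2}+\Delta^{-1}n^{-4s/(4s+d)}.
\]
\end{enumerate}
\end{thm}

The estimator does not use $\Delta$, so a single estimator is optimal on both ranges in (ii). As $\bar\gamma$ may be arbitrarily close to $\gamma_*$, we obtain the following description.

\begin{cor}\label{cor:phases}
Let $p=q$ and fix $\gamma>0$. If $\gamma_{\ell-1}\le\gamma\le\gamma_\ell$, then
\[
\mathcal R_n(n^{-\gamma})\asymp n^{-(a_\ell-(\ell-1)\gamma)}.
\]
The exponent $a_\ell-(\ell-1)\gamma$ tends to $2s(s+d)/(2s+d)^2$ as $\gamma\uparrow\gamma_*$. If $\gamma>\gamma_*$, then $\mathcal R_n(n^{-\gamma})\asymp n^{-s/(2s+d)}$.
\end{cor}

For example, take two real variables with a Lipschitz density. The exponent is $1/2$ up to $\gamma=3/10$, then $4/5-\gamma$ up to $13/40$, then $9/8-2\gamma$ up to $29/88$, and so on. It approaches $4/9$ as $\gamma\uparrow1/3$, and equals $1/3$ for all $\gamma>1/3$.

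When the gap is fixed and $s>d/4$, only the linear term of \eqref{eq:est} contributes to the limit law.

\begin{thm}[Efficiency]\label{thm:eff}
Let Assumptions \ref{ass:class} and \ref{ass:tuning} hold with $s>d/4$, and fix $\Delta>0$. Uniformly over $f\in\F$ with $\Delta(f)\ge\Delta$,
\begin{equation}\label{eq:linear}
n\,\E_f\Bigl(\hat\rho-\rho(f)-\frac1n\sum_{k=1}^n\psi_f(X_k,Y_k)\Bigr)^2\longrightarrow0.
\end{equation}
Hence $\sqrt n(\hat\rho-\rho(f))$ converges in law to $\mathcal N(0,V(f))$, where $V(f)=\int\psi_f^2f\ge B^{-3}$.

Conversely, let $f_0\in\F$ satisfy $\min f_0>1/B$, $\|f_0\|_{C^s}<B$ and $\Delta(f_0)>0$. For every sequence of estimators $T_n$ and every $\epsilon>0$,
\[
\liminf_{n\to\infty}\ \sup_{f\in\F,\ \|f-f_0\|_\infty<\epsilon}n\,\E_f(T_n-\rho(f))^2\ge V(f_0).
\]
\end{thm}

\section{Estimation of multilinear functionals}\label{sec:multi}

In this section we condition on the first $n_1$ observations and suppose that $\delta\ge n^{-\bar\gamma}/2$. Divide the other observations into $L$ parts of nearly equal size, with empirical measures $P^{(1)},\dots,P^{(L)}$.

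Let $J$ be the largest integer with $2^{Jd}\le n\delta^2\eta^2$. Put $Q_J=\Pi_J$ and $Q_j=\Pi_j-\Pi_{j-1}$ for $j>J$. The size of the block $Q_je$ and the noise in its estimate are measured by
\[
\alpha_J=\eta,\qquad\alpha_j=\frac{2^{-js}}\delta\quad(j>J),\qquad
\beta_j=\frac{2^{jd/2}}{\delta\sqrt n}\quad(j\ge J).
\]
For $\bm j=(j_1,\dots,j_\ell)$ with all $j_i\ge J$, define
\[
\bias(\bm j)=\delta\prod_i\alpha_{j_i},\qquad
\sd(\bm j)=\frac1{\sqrt n}\,\frac{\prod_i\beta_{j_i}}{\max_i\beta_{j_i}}.
\]
Up to constants, these bound the error of omitting and of estimating the term $\Lambda_\ell(Q_{j_1}e,\dots,Q_{j_\ell}e)$. For each term we make the cheaper choice:
\[
\hat\Lambda_\ell=\sum_{\bm j:\ \sd(\bm j)\le\bias(\bm j)}
\Lambda_\ell\bigl(Q_{j_1}(P^{(1)}-\hat f),\dots,Q_{j_\ell}(P^{(\ell)}-\hat f)\bigr).
\]
The sum is finite, since $\sd$ is bounded below and $\bias$ tends to zero.

\begin{thm}\label{thm:multi}
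Let Assumptions \ref{ass:class} and \ref{ass:tuning} hold. Suppose that $\delta\ge n^{-\bar\gamma}/2$ and
\begin{equation}\label{eq:good}
\|e\|_*\le\eta n^{-\bar\gamma},\qquad\|e\|_\infty\le\eta.
\end{equation}
Then, for $2\le\ell\le L$ and conditionally on $\hat f$,
\[
\Bigl(\E\bigl(\hat\Lambda_\ell-\Lambda_\ell(e,\dots,e)\bigr)^2\Bigr)^{1/2}
\le C\sum_{k=2}^\ell\frac{n^{-a_k}}{\delta^{k-1}}+C\,\frac{\eta\log n}{\sqrt n}.
\]
\end{thm}

The key point is the division by $\max_i\beta_{j_i}$ in $\sd(\bm j)$. Given the other arguments, the finest block enters through a linear functional, whose variance does not grow with the resolution.

\section{Conclusion}

We carried the Taylor approach from the matrix $\C(\E[X\mid Y])$ to the eigenvalues of the nonlinear problem \eqref{eq:ratio}, for H\"older densities bounded below. With a fixed gap it gives the minimax rate for every $s$, and efficiency for $s>\max(p,q)/4$. With a shrinking gap and $p=q$, each order $\ell\ge2$ of the expansion determines the minimax rate on its own interval of gaps.

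Some questions remain. We have not determined the risk between $\Delta=c_*n^{-\gamma_*}$ and $\Delta=n^{-\gamma_*+o(1)}$, where the jump occurs. For $p\ne q$ and $\Delta<n^{-\gamma_2}$ we do not claim that our upper bound is sharp. Finally, the estimator uses $s$ and $B$, and we have not studied its computational cost.

\section{Appendix}

\subsection{Proofs}\label{sec:proofs}

We use the following standard properties of piecewise polynomial projections:
\begin{equation}\label{eq:proj}
\begin{gathered}
\|\Pi_jg\|_\infty\le C\|g\|_\infty,\qquad\|g-\Pi_jg\|_\infty\le C2^{-js}\|g\|_{C^s},\\
\int K_j(z,z')^2\,dz'\le C2^{jd},\qquad\|\Pi_jg\|_*\le C\|g\|_*.
\end{gathered}
\end{equation}
The last holds because $A_{\Pi_jg}$ is a compression of $A_g$, and the marginals of $\Pi_jg$ are the projections of those of $g$.

\begin{proof}[\textbf{Proof of Proposition \ref{prop:exp}}]
We have $\Lambda_1(e)=\langle w_0,(A_e-\lambda D_e)w_0\rangle=\int\psi_{\hat f}e=\int\psi_{\hat f}f$. The rest of the spectrum of $S$ is at distance at least $\delta$ from $\lambda$, so $\|R\|\le B$. Moreover $\|w_0\|^2\le B$, and both $\|G_g\|$ and $\|D_g\|$ are at most $\|g\|_*/\delta$. This gives \eqref{eq:det}.

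Since $RD_{\hat f}w_0=0$, the term $\nu RD_{\hat f}w$ in \eqref{eq:fixed} equals $\nu RD_{\hat f}(w-w_0)$. Take complex $t$ with $|t|\,\|e\|_*\le c_2\delta$. On the set $\{|\nu|\le c_1,\ \|w-w_0\|\le c_1\}$, the right sides of \eqref{eq:fixed} lie within $C(c_2+c_1^2)$ of $(0,w_0)$ and have Lipschitz constant at most $C(c_1+c_2)$. Choosing first $c_1\le1/4$ and then $c_2$ small, we obtain a contraction of this set. Its fixed point is analytic in $t$, and Cauchy's inequalities give
\[
|\nu_\ell|+\|w_\ell\|\le\Bigl(\frac{\|e\|_*}{c_2\delta}\Bigr)^\ell,\qquad\ell\ge1.
\]

Let $\|e\|_*\le c\delta$ with $c\le c_2/2$, and take $t=1$. For every $w'\in H$,
\begin{equation}\label{eq:resolvent}
(\lambda D_{\hat f}-A_{\hat f})Rw'=\delta\bigl(w'-\langle w_0,w'\rangle D_{\hat f}w_0\bigr).
\end{equation}
Apply this to $w'=(G_e-\nu D_{\hat f}-\nu D_e)w$. The second equation of \eqref{eq:fixed} gives $\langle D_{\hat f}w_0,w\rangle=1$, and the first then gives $\langle w_0,w'\rangle=0$. Hence $A_fw=(\lambda+\delta\nu)D_fw$.

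For small $c$, Lemma \ref{lem:lip} shows that $|\rho_i(f)-\rho_i(\hat f)|\le\delta/4$ for all $i$. As $|\nu|\le1/4$, the eigenvalue $\lambda+\delta\nu$ must be $\rho(f)$. The claims follow by summing the geometric tails and normalizing $w$, since $\langle w,D_fw\rangle=1+O(\|e\|_*/\delta)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:rate}}]
The sequence $a_\ell-(\ell-1)\gamma$ has increments $\gamma_\ell-\gamma$. Therefore the supremum defining $\rate(n^{-\gamma})$ is attained at $\ell$ when $\gamma_{\ell-1}\le\gamma\le\gamma_\ell$. In particular, only boundedly many $\ell$ matter when $\Delta\ge n^{-\bar\gamma}$, and only $\ell\le2$ when $\Delta\ge n^{-\gamma_2}$. We also have
\begin{equation}\label{eq:critical}
a_\ell-(\ell-1)\gamma_*=\gamma_*(1+\ell d/d_\ell),
\end{equation}
so that $\rate(\Delta)\le n^{-\gamma_*}$ for $\Delta\ge n^{-\gamma_*}$.

\medskip\noindent\emph{Step 1: upper bounds.}
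By Lemma \ref{lem:pilot}, Assumption \ref{ass:tuning} and Markov's inequality with a high moment, \eqref{eq:good} fails with probability at most $Cn^{-2}$. The error of $\hat\rho$ is at most one, so this event is negligible.

Suppose that \eqref{eq:good} holds and $\delta\ge n^{-\bar\gamma}/2$. The remainder in Proposition \ref{prop:exp} is at most $C\eta^{L+1}\le C/n$. The identity $\lambda w_0=D_{\hat f}^{-1}A_{\hat f}w_0$ gives
\begin{equation}\label{eq:sup}
\lambda\|w_0\|_\infty\le C,
\end{equation}
whence $\int\psi_{\hat f}^2f\le C$. The linear term of \eqref{eq:est} thus has error at most $Cn^{-1/2}$. With Theorem \ref{thm:multi}, the conditional root mean squared error is at most $C\rate(\delta)\le Cn^{-\gamma_*}$. The plug-in estimator $\rho(\hat f_n)$ has root mean squared error at most $Cn^{-\gamma_*}$ by Lemmas \ref{lem:lip} and \ref{lem:pilot}. This proves the first claim of (i).

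If $\Delta(f)\ge n^{-\bar\gamma}$, then \eqref{eq:good} and Lemma \ref{lem:lip} give $\delta\ge\Delta(f)/2$, and Theorem \ref{thm:multi} yields the second claim. The upper bounds in (ii) follow, and so does the one in (iii) on taking $\bar\gamma=\gamma_2$.

\medskip\noindent\emph{Step 2: a cycle hidden in the density.}
By symmetry assume $p\ge q$. Fix $\ell\ge1$, with $\ell\le2$ if $p\ne q$. In Steps 2--4, where constants may depend on $\ell$, we show that
\begin{equation}\label{eq:lower}
\mathcal R_n(\Delta)\ge c\,n^{-a_\ell}\Delta^{1-\ell}\qquad\text{for }n^{-\gamma_*}\le\Delta\le\Delta_0.
\end{equation}

Cut each of the two cubes into a left and a right half. Choose smooth orthonormal functions $u_1,\dots,u_r$ of $x$ and $v_1,\dots,v_r$ of $y$, with integral zero and support in the right halves. Put
\[
f_0=1+c_0\sum_{i<r}u_iv_i+2\Delta\,u_rv_r,\qquad\Delta_0=c_0/4.
\]
Here $c_0\le1$ is so small that $\|f_0-1\|_{C^s}\le(1-1/B)/2$ whenever $\Delta\le\Delta_0$.

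Let $1/h$ be the smallest multiple of $2\ell$ with $h^{d_\ell}\le n^{-\ell}$. Divide each left half into $\ell$ slabs of width $1/(2\ell)$. For $1\le i<\ell$, take the $i$-th slab of the $x$-cube if $i$ is odd, and of the $y$-cube if $i$ is even. Partition it into a set $\mathcal V_i$ of cubic cells of side $h$. On each cell $I$ place a rescaled copy $\varphi_I$ of a fixed smooth function $\varphi\ne0$ with compact support in the open unit cube, $|\varphi|\le1$ and $\int\varphi=0$.

Add two terminal layers $\mathcal V_0=\{o\}$ and $\mathcal V_\ell=\{o'\}$. The cell of $o$ is the whole $y$-cube, and $\varphi_o=v_r/\|v_r\|_\infty$. If $\ell$ is even, $o'$ is a distinct vertex with the same cell and function. If $\ell$ is odd, its cell is the $x$-cube and $\varphi_{o'}=u_r/\|u_r\|_\infty$.

Give all vertices independent uniform signs $\tau_I$. For a small constant $c_3>0$, define
\[
W_i=\sum_{I\in\mathcal V_i}\tau_I\varphi_I,\qquad
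f_\tau=f_0+\varepsilon\sum_{i=1}^\ell W_{i-1}W_i,\qquad
\varepsilon=c_3h^s,\qquad\theta=\tau_o\tau_{o'}.
\]
In each product one factor depends on $x$ and the other on $y$. Hence $f_\tau$ has uniform marginals, and $f_\tau\in\F$ if $c_3$ is small. Also $\varepsilon^\ell\asymp n^{-a_\ell}$. Since $a_\ell/\ell>\gamma_*$, we have $\varepsilon\le\Delta/4$ for large $n$.

\medskip\noindent\emph{Step 3: the sign $\theta$ moves the eigenvalue.}
Here $D_{f_\tau}$ is the identity. The constants give $A_{f_\tau}$ the eigenvalues $\pm1$, and the pairs $u_i,v_i$ with $i<r$ give $\pm c_0$. The rest of $A_{f_\tau}$ acts on the span of the $\ell+1$ orthogonal vectors $u_r,v_r,\tau_oW_1,\dots,\tau_oW_{\ell-1}$.

After normalization, its matrix $N_\theta$ is the adjacency matrix of a weighted graph. An edge of weight $2\Delta$ joins $u_r$ and $v_r$. A path of $\ell$ edges leaves $v_r$, visits the $W_i$ in order, and ends at $u_r$ for odd $\ell$ and at $v_r$ for even $\ell$. Its weights are $\varepsilon_1,\dots,\varepsilon_{\ell-1},\theta\varepsilon_\ell$, where $\varepsilon_i=\varepsilon\|W_{i-1}\|\|W_i\|\in[c\varepsilon,\varepsilon]$ does not depend on $\tau$. Weights of parallel edges are added.

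The path contributes a matrix of norm at most $2\varepsilon\le\Delta/2$. Thus the largest eigenvalue $\lambda_\theta$ of $N_\theta$ lies in $[3\Delta/2,5\Delta/2]$, and the others lie in $[-5\Delta/2,\Delta/2]$. It follows that $\rho(f_\tau)=\lambda_\theta$ and $\Delta(f_\tau)\ge\Delta$.

Let $\chi_\theta(z)=\det(z-N_\theta)$. In the expansion of the determinant, only the two traversals of the unique cycle depend on $\theta$. Therefore
\[
|\chi_+(z)-\chi_-(z)|=4\varepsilon_1\cdots\varepsilon_\ell\times
\begin{cases}2\Delta&\ell\text{ odd},\\|z|&\ell\text{ even}.\end{cases}
\]
For $\ell=1$ and $\ell=2$ this is read directly from $z^2-(2\Delta+\theta\varepsilon_1)^2$ and $z^3-z(4\Delta^2+(\varepsilon_1+\theta\varepsilon_2)^2)$. At $z=\lambda_+$ we get
\begin{equation}\label{eq:sep}
c\Delta\varepsilon^\ell\le|\chi_-(\lambda_+)|\le|\lambda_+-\lambda_-|\,(5\Delta)^\ell.
\end{equation}

\medskip\noindent\emph{Step 4: the sample does not reveal $\theta$.}
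Put $\zeta=2\ell\varepsilon$, and write $|I|$ for the volume of a cell. An observation from $f_\tau$ can be generated as follows. Each pair $(I,I')\in\mathcal V_{i-1}\times\mathcal V_i$, $1\le i\le\ell$, is selected with probability $|I||I'|/(2\ell)$. If it is selected, draw a sign $Z$ with mean $\zeta\tau_I\tau_{I'}$, and then a point of the product of the two cells with density proportional to $1+Z\varphi_I\varphi_{I'}$.

These cases contribute $\sum_i(\mathbf 1_{U_i}+\zeta W_{i-1}W_i)/(2\ell)$ to the density, where $U_i$ is the union of the products of cells for the index $i$. If no pair is selected, draw from the density proportional to $f_0-\sum_i\mathbf 1_{U_i}/(2\ell)$. This function is nonnegative because $f_0\ge1/2$, and it does not involve $\tau$.

The sample is therefore no more informative than the selected pairs together with their signs. The pairs form a multigraph independent of $\tau$. By Lemma \ref{lem:perc}, $\E[\E(\theta\mid\text{sample})^2]$ is at most the probability that $o$ and $o'$ are connected when each edge is kept with probability $\zeta^2$.

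A self-avoiding path $o,I_1,\dots,I_{m-1},o'$ has $m\ge\ell$ edges, which must come from distinct observations. It is present with probability at most $(n\zeta^2)^m\prod_k|I_k|^2$. The sum of $|I|^2$ over the nonterminal cells is at most $h^d$. The choice of $h$ gives $nh^{2s+d}\le h^{d/\ell}$. Hence, for small $c_3$, the connection probability is at most
\[
\sum_{m\ge\ell}(n\zeta^2)^mh^{d(m-1)}\le\sum_{m\ge\ell}(2\ell c_3)^{2m}\le\frac12.
\]
The Bayes risk for $\lambda_\theta$ under squared loss is thus at least $(\lambda_+-\lambda_-)^2/8$. With \eqref{eq:sep} this proves \eqref{eq:lower}, and so (iii) and the first line of (ii).

\medskip\noindent\emph{Step 5: the smallest gaps.}
Let $p=q$. By monotonicity it suffices to treat $\Delta=c_*n^{-\gamma_*}$. Let $1/h$ be the smallest even integer with $nh^{2s+d}\le1$. Let $W(x)$ and $W'(y)$ be sums of the $\varphi_I$, with independent uniform signs, over all cells of side $h$ in the two left halves. We compare $f_0$ with $f_\tau=f_0+\varepsilon WW'$, where $\varepsilon=c_3h^s$.

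The perturbation adds the singular value $\varepsilon'=\varepsilon\|W\|\|W'\|\asymp n^{-\gamma_*}$. Choose $c_*$ so that $\varepsilon'\ge4\Delta$. All these densities then lie in $\F$ and have gap at least $\Delta$, and $\rho(f_\tau)-\rho(f_0)\ge\varepsilon'/2$.

On the support of $WW'$ we have $f_0=1$. Let $T,T'$ be independent sums of $h^{-d}/2$ uniform signs. The likelihood ratio of the mixture to $f_0^{\otimes n}$ has second moment
\[
\E\bigl(1+\varepsilon^2h^{2d}\|\varphi\|^4TT'\bigr)^n
\le\E\exp\bigl(n\varepsilon^2h^{2d}\|\varphi\|^4TT'\bigr)\le(1-c_3^4)^{-1/2}.
\]
The last step bounds the even moments of $T$ and $T'$ by Gaussian ones. For small $c_3$ the total variation distance is at most $1/2$, so $\mathcal R_n(\Delta)\ge cn^{-\gamma_*}$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:phases}}]
Apply Theorem \ref{thm:rate}(ii), with $\bar\gamma=\gamma$ if $\gamma<\gamma_*$. The maximizing $\ell$ was identified at the start of the preceding proof. The limit of the exponent is
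\[
\inf_{\gamma<\gamma_*}\inf_\ell\,(a_\ell-(\ell-1)\gamma)=\inf_\ell\,(a_\ell-(\ell-1)\gamma_*),
\]
which equals $\gamma_*(1+d/(2s+d))$ by \eqref{eq:critical}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:eff}}]
Constants may now depend on $\Delta$. The inequality $a_k>1/2$ is equivalent to $s>d/(2k)$ for $k\ge2$, so it holds for all such $k$. On the event \eqref{eq:good} we have $\delta\ge\Delta/2$, and by Theorem \ref{thm:multi} the terms of order $\ell\ge2$ have errors $o(n^{-1/2})$.

The eigenvectors of $f$ and $\hat f$ are bounded, as in \eqref{eq:sup}. Proposition \ref{prop:exp} therefore gives $\|\psi_{\hat f}-\psi_f\|_2\le C\eta$. Since $n_1/n\to0$, on the event \eqref{eq:good} the quantity \eqref{eq:est} differs from $\rho(f)+n^{-1}\sum_k\psi_f(X_k,Y_k)$ by $o(n^{-1/2})$ in $L^2$.

The latter variable is bounded, so the complement of \eqref{eq:good} is negligible. It leaves $[0,1]$ with exponentially small probability, because $\Delta\le\rho(f)\le1-\Delta$. Thus the projection onto $[0,1]$ does not affect the conclusion, and \eqref{eq:linear} follows.

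Under the product of the marginals, $u(X)v(Y)$ has norm one and is orthogonal to all additive functions. As $f\ge B^{-3}f_Xf_Y$, we get $V(f)\ge B^{-3}$.

For the converse, let $g$ be smooth with $\int gf_0=0$. Then $f_t=f_0(1+tg)\in\F$ for small $t$. Proposition \ref{prop:exp} with $\hat f=f_0$ gives
\[
\rho(f_t)=\rho(f_0)+t\int\psi_{f_0}gf_0+O(t^2).
\]
These scores $g$ form a dense linear subspace of the centered functions in $L^2(f_0)$, so $\psi_{f_0}$ is the efficient influence function. By the local asymptotic minimax theorem \citep[Theorem 25.21]{vdv}, its variance is a lower bound for the asymptotic maximal normalized risk along these paths.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:multi}}]
We have $n\delta^2\eta^2\ge n^{1-2\gamma_*}$ for large $n$. Hence $2^{-Js}\le Cn^{-\gamma_*}\le C\eta\delta$ and $\beta_J\asymp\eta$. Write $e_j=Q_je$. By \eqref{eq:good}, \eqref{eq:proj} and $\|e\|_{C^s}\le2B$,
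\begin{equation}\label{eq:blocks}
\|e_j\|_*/\delta+\|e_j\|_\infty\le C\alpha_j\le C\eta\le C\beta_{j'}\qquad\text{for all }j,j'\ge J.
\end{equation}
It follows from \eqref{eq:det} that $\Lambda_\ell(e,\dots,e)=\sum_{\bm j}\Lambda_\ell(e_{j_1},\dots,e_{j_\ell})$, and that an omitted term is at most $C\bias(\bm j)$.

In a retained term, the $i$-th argument is $e_{j_i}+\xi_i$, where $\xi_i=Q_{j_i}(P^{(i)}-f)$. Its error is a sum of $2^\ell-1$ values of $\Lambda_\ell$, each with at least one argument $\xi_i$. Let $i_0$ be an index for which $j_{i_0}$ is largest. If the argument $i_0$ is $\xi_{i_0}$, apply Lemma \ref{lem:chain} with $i_*=i_0$. Otherwise apply it with any random argument $i_*$, and use \eqref{eq:blocks} to bound the factor $i_0$ by $C\beta_{j_{i_*}}$. In both cases the $L^2$ norm is at most $C\sd(\bm j)$.

The total error is therefore at most $C\sum_{\bm j}\min\{\bias(\bm j),\sd(\bm j)\}$. Group the indices $\bm j$ by the number $k$ of entries larger than $J$. For $k\ge2$ the contribution is at most $C\eta^{\ell-k}\delta^{1-k}n^{-a_k}$, by Lemma \ref{lem:sum}. For $k=1$ it is at most
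\[
C\eta^{\ell-1}\sum_{j\ge0}\min\{2^{-js},n^{-1/2}\}\le C\eta n^{-1/2}\log n.
\]
For $k=0$ it is at most $C\eta n^{-1/2}$.
\end{proof}

\subsection{Technical Results}\label{sec:tech}

\begin{lem}[Stability of the singular values]\label{lem:lip}
For $f,g\in\F$ and all $i$, we have $|\rho_i(f)-\rho_i(g)|\le C\|A_{f-g}\|$.
\end{lem}

\begin{proof}
Suppose that $\rho_i(f)>\rho_i(g)$, and put $e=g-f$. Let $E$ be the span of the eigenvectors of $f$ for $\rho_0,\dots,\rho_i$. Every $w\in E$ equals $D_f^{-1}A_fw'$ for some $w'$ with $\|w'\|\le C\|w\|/\rho_i(f)$. Hence $\rho_i(f)\|w\|_\infty\le C\|w\|$. Since $(e_X,e_Y)=A_e(1,1)$,
\[
\rho_i(f)\,|\langle w,D_ew\rangle|\le\rho_i(f)\,\|w\|_\infty\|w\|\,\|(e_X,e_Y)\|\le C\|A_e\|\|w\|^2.
\]
It follows that $\langle w,(A_g-\rho_i(f)D_g)w\rangle\ge-C\|A_e\|\langle w,D_gw\rangle$ on $E$. The Courant--Fischer formula gives $\rho_i(g)\ge\rho_i(f)-C\|A_e\|$.
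\end{proof}

\begin{lem}[Preliminary estimator]\label{lem:pilot}
Let $f\in\F$ and $e=f-\hat f_m$. For every $t\ge1$,
\[
\E\bigl(\|A_e\|+\|D_e\|/\log m\bigr)^t\le C_t\,m^{-t\gamma_*}.
\]
Moreover $\|e\|_\infty\le C\|A_e\|^{s/(s+d)}$.
\end{lem}

\begin{proof}
By \eqref{eq:proj}, $\|e\|_\infty\le C(2^{jd}\|A_e\|+2^{-js})$ for every $j\ge0$. Optimizing in $j$ gives the second claim.

Now let $j$ be the level that defines $\tilde f$, and put $k=2^{jd}$. Then $2^{-js}\asymp\sqrt{k/m}\asymp m^{-\gamma_*}$. By the triangle inequality and \eqref{eq:proj}, it suffices to prove the first claim with $\xi=\Pi_j(P_m-f)$ in place of $e$.

On each of at most $2k$ cubes, a marginal of $\xi$ is a polynomial. Its coefficients in rescaled coordinates are centered averages of variables that are bounded by $Ck$ and have variance at most $Ck$. Bernstein's inequality and a union bound show that $\|D_\xi\|$ has $L^t$ norm at most $C_t\sqrt{k\log m/m}$.

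For $A_\xi$, symmetrize with independent standard Gaussian multipliers. Let $k_1=2^{jp}$ and $k_2=2^{jq}$, and let $N_{II'}$ count the observations in the product of the dyadic cubes $I$ and $I'$. In local orthonormal bases we obtain a bounded number of $k_1\times k_2$ matrices. Given the sample, each has independent centered Gaussian entries, with variances at most $Ck_1k_2N_{II'}/m^2$.

By \citet[Theorem 3.1]{bvh}, such a matrix has expected norm at most $C(\sigma_1+\sigma_2+\sigma_*\sqrt{\log m})$. Here $\sigma_1^2$ and $\sigma_2^2$ are the largest row and column sums of the variances, and $\sigma_*^2$ is the largest variance. Gaussian concentration extends the bound to the $L^t$ norm.

By Bernstein's inequality, the largest row count, column count and cell count are, in every $L^t$, at most of order $m/k_1$, $m/k_2$ and $m/(k_1k_2)+\log m$. Thus $\sigma_1^2+\sigma_2^2+\sigma_*^2\log m$ is at most of order
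\[
\frac km+\frac{\log m}m+\frac{k^2\log^2m}{m^2}\le C\frac km.\qedhere
\]
\end{proof}

\begin{lem}[Second moment of a multilinear term]\label{lem:chain}
In the setting of Section \ref{sec:multi}, let $\ell\le L$. Suppose that each $g_i$ is of one of two kinds:
\begin{itemize}
\item $g_i$ is deterministic, and $b_i=\|g_i\|_*/\delta+\|g_i\|_\infty$;
\item $g_i=Q_{j_i}(P^{(i)}-f)$, and $b_i=\beta_{j_i}$.
\end{itemize}
If $g_{i_*}$ is of the second kind, then
\[
\bigl(\E\Lambda_\ell(g_1,\dots,g_\ell)^2\bigr)^{1/2}\le Cn^{-1/2}\prod_{i\ne i_*}b_i.
\]
\end{lem}

\begin{proof}
For a random function $w$, put
\[
N(w)^2=\E\|w\|^2+\lambda^2\sup_z\E\,w(z)^2.
\]
By \eqref{eq:sup}, $N(w_0)\le C$. From \eqref{eq:resolvent}, \eqref{eq:sup} and $\delta\le\lambda$ we get $\lambda|Rw(z)|\le C(\|w\|+\delta|w(z)|)$. Consequently
\begin{equation}\label{eq:N}
N(Rw)^2\le C\Bigl(\E\|w\|^2+\delta^2\sup_z\E\,w(z)^2\Bigr).
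\end{equation}
In particular $N(RD_{\hat f}w)\le CN(w)$.

Let $M$ be $G_{g_i}$ or $D_{g_i}$, and let $w=(u,v)$ be independent of $g_i$. We claim that
\begin{equation}\label{eq:step}
(\E\|Mw\|^2)^{1/2}+N(RMw)\le Cb_iN(w).
\end{equation}
For either choice of $M$,
\[
\delta|Mw(z)|\le|A_{g_i}w(z)|+\lambda|D_{g_i}w(z)|.
\]
If $g_i$ is deterministic, the right side is at most $\|g_i\|_\infty(\|w\|+\lambda|w(z)|)$, and $\|M\|\le\|g_i\|_*/\delta$. Then \eqref{eq:step} follows from \eqref{eq:N}.

If $g_i$ is random, condition on $w$. The integral $\int\Pi_j(P^{(i)}-f)(x,y)v(y)\,dy$ is the centered empirical mean of $K_j(x,X)\int K_j(Y,y)v(y)\,dy$. Its variance is at most $C2^{jd}\|v\|^2/n$. The case $v=1$ bounds the marginal, and the roles of $x$ and $y$ can be exchanged. Hence $\delta^2\E\,(Mw)(z)^2\le C2^{j_id}N(w)^2/n$ for every $z$, and \eqref{eq:step} follows again.

Now consider one of the products of chains in $\Lambda_\ell/\delta$. Its chains involve disjoint sets of arguments, so they are independent. By \eqref{eq:step}, a chain that does not contain $i_*$ has $L^2$ norm at most $C$ times the product of its $b_i$.

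By self-adjointness, the chain that contains $i_*$ can be written as $\langle w',Mw\rangle$, with $M$ built from $g_{i_*}$. Here $w=(u,v)$ and $w'=(u',v')$ are obtained from $w_0$ by successive operators $RM_k$ as in \eqref{eq:chain}. The three objects $w,w',g_{i_*}$ are independent. We have $\delta\langle w',Mw\rangle=\int\phi\,g_{i_*}$, where $\phi$ depends only on $w,w'$ and
\[
|\phi(x,y)|\le|u(x)v'(y)|+|u'(x)v(y)|+\lambda|u(x)u'(x)|+\lambda|v(y)v'(y)|.
\]
The independence of $w$ and $w'$ gives $\E\|\phi\|_2^2\le CN(w)^2N(w')^2$. Since $Q_j$ is an orthogonal projection and $f\le B$,
\[
\delta^2\,\E\langle w',Mw\rangle^2\le\frac Cn\,\E\|\phi\|_2^2\le\frac CnN(w)^2N(w')^2.
\]
It remains to bound $N(w)$ and $N(w')$ by \eqref{eq:step} and to multiply over the chains.
\end{proof}

\begin{lem}[Summation over resolution levels]\label{lem:sum}
For $k\ge2$, with $|\bm j|=\sum_ij_i$,
\[
\sum_{\bm j\in\mathbb N^k}\min\Bigl\{2^{-s|\bm j|},\ n^{-k/2}2^{d(|\bm j|-\max_ij_i)/2}\Bigr\}\le C_k\,n^{-a_k}.
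\]
\end{lem}

\begin{proof}
Put $m=|\bm j|-\max_ij_i$ and $t=k\max_ij_i-|\bm j|\ge0$. At most $(t+1)^k$ indices share the same pair $(m,t)$. The summand equals
\[
\min\bigl\{2^{-s(km+t)/(k-1)},\ n^{-k/2}2^{dm/2}\bigr\}.
\]
The first expression decreases geometrically in $m$, and the second increases geometrically. The sum over $m$ is therefore at most a constant times their common value at the crossing point. That value is $n^{-a_k}2^{-sdt/d_k}$, and the sum over $t$ converges.
\end{proof}

The last lemma is due to \citet{ab}, and \citet{pw} give a version for mutual information. We include the short proof.

\begin{lem}[Information percolation]\label{lem:perc}
Give the vertices of a finite multigraph independent uniform signs $\tau_I$. For each edge $II'$, observe $\tau_I\tau_{I'}$ multiplied by an independent sign of mean $\zeta\in[0,1)$. Let $\theta=\tau_o\tau_{o'}$ for two distinct vertices. Then $\E[\E(\theta\mid\text{observations})^2]$ is at most the probability that $o$ and $o'$ are connected when the edges are kept independently with probability $\zeta^2$.
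\end{lem}

\begin{proof}
Fix an edge, with product $T=\tau_I\tau_{I'}$ and observation $Z$, and condition on all other observations. Observing $Z$ increases the mean square of the conditional expectation of $\theta$ by
\[
\frac{\C(\theta,Z)^2}{\V(Z)}=\frac{\zeta^2\C(\theta,T)^2}{1-\zeta^2(\E T)^2}\le\zeta^2\,\frac{\C(\theta,T)^2}{\V(T)},
\]
with $0/0=0$. The right side is the increase obtained by revealing $T$ with probability $\zeta^2$, and nothing otherwise. Make this replacement for each edge in turn. At the end, $\theta$ is conditionally uniform unless a path of revealed edges joins $o$ to $o'$.
\end{proof}

\end{document}
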